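\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weak Full Eigenstate Thermalization in Finite-Range Translation-Invariant Spin Chains\\ and a Two-Index Criterion for its Subleading Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The full Eigenstate Thermalization Hypothesis (ETH) prescribes the averages of all cyclic products of matrix elements of local observables. Vallini, Foini and Pappalardi obtained it, with its first corrections, by postulating that a fixed observable behaves like its random rotations inside energy windows. We determine what holds without this postulate. At leading order, the whole hierarchy follows from two conditions of standard ETH type on an algebra of observables. We verify them for every finite-range translation-invariant spin system with a unique equilibrium state, hence for every such chain at every nonzero temperature, integrable or not. At any fixed frequency resolution, and in all energy--momentum eigenstates outside a set of exponentially small Gibbs weight, simple loops converge to thermal free cumulants, cacti factorize and crossing diagrams vanish. Local rotational invariance also holds at this order, in mean square. For the subleading order we consider Floquet systems with summable free cumulants, matrix elements of ETH size and no smooth dependence on the absolute quasienergy. There the refined formula for products of every length is equivalent to three relations between matrix elements with at most two distinct indices. This last result is a criterion, which we do not verify for a local model.
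\end{abstract}

\maketitle

\section{Introduction}

The Eigenstate Thermalization Hypothesis (ETH) attributes thermalization to the form of local observables in the energy eigenbasis: diagonal elements are thermal and off-diagonal elements are small \cite{deutsch,srednicki}. Multi-time correlators also depend on correlations between different elements. These are the subject of the \emph{full ETH} of Foini and Kurchan \cite{FK}, according to which
\begin{subequations}\label{eth}
\begin{align}
\overline{A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ni_1}}&\simeq e^{-(n-1)S}F^{(n)}(\vec\omega)\equiv K_n ,\\
\overline{A_{i_1i_2}\cdots A_{i_mi_1}\,A_{i_1i_{m+2}}\cdots A_{i_ni_1}}&\simeq
\overline{A_{i_1i_2}\cdots A_{i_mi_1}}\ \ \overline{A_{i_1i_{m+2}}\cdots A_{i_ni_1}} .
\end{align}
\end{subequations}
Here differently named indices are distinct, $S$ is the entropy, $\vec\omega$ lists the energy differences, and the bar averages over energy windows. When diagrams with crossing repetitions are negligible, $F^{(n)}$ is the Fourier transform of a thermal free cumulant \cite{PFK}.

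The usual justification is \emph{local rotational invariance} \cite{FK,FK2}: $A$ should have the statistics of $A^U=U_{\rm loc}^\dagger AU_{\rm loc}$, where $U_{\rm loc}$ is Haar distributed on each energy window. Vallini, Foini and Pappalardi \cite{VFP} pursued this idea to the next order. For a cactus diagram whose leaves form the partition $\pi$, they found
\begin{equation}\label{glue}
\overline{[A^U\cdots A^U]_\pi}\simeq K_\pi+\sum_\tau K_\tau ,
\end{equation}
where $K_\pi$ has one factor per leaf and $\tau$ runs over the ways of gluing two leaves. The averages over $U_{\rm loc}$ have since been computed systematically \cite{IV}, and such corrections have been built into a multi-trace ansatz \cite{ADT}. The passage from $A^U$ back to the deterministic matrix $A$ remains an assumption.

For local Hamiltonians the evidence for Eq.~\eqref{eth} is numerical \cite{PFP,ZZ}, and integrable chains have been examined in the same way \cite{pathak}. The rigorous results we know concern the diagonal elements of most eigenstates, the \emph{weak} ETH \cite{BKL,mori}, late-time four-point functions \cite{HBZ}, or Wigner matrices \cite{CES}. The dominance of cacti is established for invariant random matrices \cite{male,CDM}, and for deterministic $D\times D$ matrices under bounds $D^{-1/2+o(1)}$ on the entries of their powers \cite{WZF,GJKP}. Such bounds are false for general spin chains, free spins being a counterexample.

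In this work we prove the weak form of Eq.~\eqref{eth}, at every order $n$, for deterministic lattice systems. We then identify exactly what Eq.~\eqref{glue} adds to it in the Floquet setting.

\subsection*{Motivation and main results}

\paragraph{Main results.}
Equations \eqref{eth} and \eqref{glue} appear to make a new physical assumption for each $n$. They do not, because a product of local observables is again local. We prove the following.
\begin{enumerate}
\item Suppose that every operator of an algebra has thermal diagonal elements and small off-diagonal ones. Then all diagrams take their full ETH values, with the same accuracy (Theorem~\ref{thm1}).
\item For a finite-range translation-invariant Hamiltonian with a unique equilibrium state, the full ETH holds at fixed frequency resolution in all energy--momentum eigenstates, up to exponentially small Gibbs weight. Under exponential clustering the error is of order $1/V$, with $V$ the volume (Theorem~\ref{thm2}). The diagrams of $A$ and $A^U$ agree at leading order (Theorem~\ref{thm3}).
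\item For Floquet systems satisfying the regularity assumptions (S) and (B) of Sec.~\ref{sec_sub}, the extension of Eq.~\eqref{glue} to all diagrams is equivalent to three two-index relations (Theorem~\ref{thm4}).
\end{enumerate}

\paragraph{The simplest example.}
For Hermitian $A$, the cactus $A_{ij}A_{ji}A_{il}A_{li}$ satisfies
\begin{equation}\label{example}
\sum_{j,l:\ i,j,l\ \text{distinct}}|A_{ij}|^2|A_{il}|^2=\big[(A^2)_{ii}-A_{ii}^2\big]^2-\sum_{j\ne i}|A_{ij}|^4 .
\end{equation}
Standard ETH for $A$ \emph{and for} $A^2$ makes the right-hand side close to $\kappa_2^2$, the square of the variance. This is the factorization. Now take $A$ traceless and ignore the energy dependence. The Feingold--Peres relation \cite{FP} for $A^2$ gives $\sum_i(A^2)_{ii}^2\simeq D\kappa_2^2+\kappa_4+\kappa_2^2$. The same relation for $A$ contributes $-2\kappa_2^2$, and so does the Gaussian fourth moment of $A_{ij}$. Dividing the total by $D(D-1)(D-2)$ gives $\kappa_2^2/D^2+\kappa_4/D^3$, which is Eq.~\eqref{glue}.

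\paragraph{Strategy of the paper.}
By multiplying and centering operators, we reduce any diagram to diagrams in which all operators are centered and all summed indices are repeated. Similar reductions appear in Refs.~\cite{AF,WZF,GJKP}. The key estimate bounds a reduced diagram by the return probability of a random walk with transition weights $|X_{ij}|^2$. It contains no power of $D$, so arbitrarily slow decay of the matrix elements suffices, and momentum conservation supplies that decay. At order $1/D$, we show that Eq.~\eqref{glue} obeys the same reductions as the true matrix elements.

\subsection*{Paper's structure}
Section~\ref{sec_def} defines the diagrams. Sections~\ref{sec_lead} and \ref{sec_TI} treat the leading order, Sec.~\ref{sec_sub} the subleading order, and Sec.~\ref{sec_end} concludes. The proofs are in Apps.~\ref{appA}--\ref{appC}.

\section{Empirical Averages}\label{sec_def}

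For each size $L$ we have a Hilbert space of dimension $D$ with an orthonormal basis $|i\rangle$. An operator means a sequence of operators, one for each $L$, with uniformly bounded norm.

Place vertices $0,\dots,n-1$ on a circle, with $n\equiv0$, and call $0$ the root. Edge $e\in\{1,\dots,n\}$ runs from $e-1$ to $e$ and carries an operator $X_e$. For $\bi=(i_0,\dots,i_{n-1})$, let $\ker\bi$ be the partition of the vertices according to equal indices. For a partition $\mu$ of the vertices, set
\begin{equation}\label{defI}
X_{\bi}=(X_1)_{i_0i_1}\cdots(X_n)_{i_{n-1}i_0},\qquad
I_\mu(i)=\sum_{\ker\bi=\mu,\ i_0=i}X_{\bi},\qquad
S_\mu(i)=\sum_{\sigma\ge\mu}I_\sigma(i).
\end{equation}
Here $\sigma\ge\mu$ means that $\sigma$ is coarser. Different blocks carry different indices in $I_\mu$, and are summed freely in $S_\mu$. The diagram is a \emph{simple loop} if all blocks are singletons, a \emph{cactus} if $\mu$ is any other non-crossing partition, and \emph{crossing} otherwise.

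If $H|i\rangle=E_i|i\rangle$ and $X_e=A_e(t_e)=e^{iHt_e}A_ee^{-iHt_e}$, each term carries the phase $e^{i\vec\omega\cdot\vec t}$, with $\omega_e=E_{i_{e-1}}-E_{i_e}$. Integration against $\hat\Phi(\vec t\,)\in L^1$ therefore inserts a frequency window $\Phi(\vec\omega)$. Averaging the root over a window and dividing by the numbers of states in the other windows gives the empirical averages of Ref.~\cite{VFP}. At leading order we will not need to average over the root.

\subsection{Tools from free probability}

For a state $\phi$ and a partition $\pi$ of the edges, let $\phi_\pi=\prod_{B\in\pi}\phi(\prod_{e\in B}X_e)$, with products in increasing order. Free cumulants are defined by $\phi(X_1\cdots X_n)=\sum_{\pi\in NC(n)}\kappa_\pi$, where $\kappa_\pi$ is the product of the cumulants of the blocks \cite{NS}.

We define a dual $\mu^*$ for \emph{every} partition $\mu$ of the vertices. Two edges $e<f$ lie in one block of $\mu^*$ when $\{e,\dots,f-1\}$ is a union of blocks of $\mu$. For non-crossing $\mu$ this is the Kreweras complement, and its blocks are the leaves of the cactus. The full ETH predicts that $I_\mu(i)$ is close to
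\begin{equation}
\Gamma_\mu(X_1,\dots,X_n)=\begin{cases}\kappa_{\mu^*}(X_1,\dots,X_n)&\text{if $\mu$ is non-crossing},\\ 0&\text{if $\mu$ is crossing}.\end{cases}
\end{equation}

\section{Full ETH from Standard ETH}\label{sec_lead}

Let $\cA$ be a unital $*$-algebra of operators. Let $\phi$ be either a state of the finite system for each $L$, or one fixed state on $\cA$. We assume that $\mathring X=X-\phi(X)\one$ belongs to $\cA$ whenever $X$ does. Define
\begin{equation}
\eta_X(i)=|X_{ii}|^2+\sum_j|X_{ij}|^4+\sum_j|X_{ji}|^4,\qquad (P_Xg)(i)=\sum_j|X_{ij}|^2g(j).
\end{equation}
The quantity $\eta_{\mathring X}(i)$ tends to zero exactly when $X_{ii}-\phi(X)\to0$ and the largest off-diagonal element in row and column $i$ tends to zero. These are the two conditions we take from standard ETH.

Several notions of smallness can be treated together. A set $\cN$ of bounded sequences of non-negative functions of $i$ is a \emph{negligible class} if:
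\begin{itemize}
\item $g,g'\in\cN$ and $0\le g''\le C(g+g')$ for a constant $C$ imply $g''\in\cN$;
\item $g\in\cN$ and $X\in\cA$ imply $P_Xg\in\cN$.
\end{itemize}

\begin{theorem}\label{thm1}
Let $\cN$ be a negligible class with $\eta_{\mathring X}\in\cN$ for all $X\in\cA$. Then $|I_\mu-\Gamma_\mu|^2\in\cN$ for every $n$, every partition $\mu$ and all $X_1,\dots,X_n\in\cA$. The converse holds if $\cN$ is closed under square roots.
\end{theorem}

The condition $\max_ig(i)\to0$ always defines a negligible class, and corresponds to strong ETH. For weak versions, let $p_i\propto e^{-\beta E_i}$ be the Gibbs weights, with $\beta\ge0$, and let $\langle g\rangle=\sum_ip_ig(i)$. Call $X$ \emph{banded} if $X_{ij}=0$ for $|E_i-E_j|>\Omega$, with $\Omega$ independent of $L$. Then
\begin{equation}\label{band}
\langle P_Xg\rangle\le e^{\beta\Omega}\|X\|^2\langle g\rangle .
\end{equation}
For an algebra of banded operators, the conditions $\langle g\rangle\to0$ and $\langle g\rangle=O(\varepsilon_L)$ therefore define negligible classes, for any rate $\varepsilon_L$.

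\section{Translation-Invariant Spin Systems}\label{sec_TI}

Consider finite-dimensional spins on the torus $(\mathbb Z/L)^d$, of volume $V=L^d$. Write $X^{[x]}$ for the translate of $X$ by $x$, and let $H=\sum_xh^{[x]}$ with a fixed local Hermitian $h$. Let $|i\rangle$ be \emph{any} joint eigenbasis of $H$ and the translations. Degeneracies are allowed.

We say that equilibrium is \emph{unique} at $\beta$ if the infinite system has exactly one KMS state $\phi$ at that inverse temperature. This holds for all finite $\beta$ when $d=1$ \cite{araki}, and for small $\beta$ in any dimension \cite{BR}. We say that the finite-volume Gibbs states $\phi_L$ \emph{cluster} if, uniformly in $L$,
\begin{equation}\label{cluster}
|\phi_L(XY)-\phi_L(X)\phi_L(Y)|\le C\,|R|\,|R'|\,\|X\|\,\|Y\|\,e^{-{\rm dist}(R,R')/\xi}
\end{equation}
for $X,Y$ supported in $R,R'$. This holds at high temperature \cite{kliesch}. For local $A$ and $f\in C_c^\infty(\mathbb R)$, the \emph{filtered} operator $A_f$ has entries $f(E_i-E_j)A_{ij}$.

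\subsection{Simple loops, cacti and crossing diagrams}

\begin{theorem}\label{thm2}
(a) Suppose that equilibrium is unique at $\beta$. For all $n$, all local $A_1,\dots,A_n$ and all $T,\epsilon>0$, there is $c>0$ such that the following holds for large $L$. For every $i$ outside a set of Gibbs weight at most $e^{-cV}$, every $\mu$ and all $|t_e|\le T$,
\begin{equation}
\big|I_\mu\big(i;A_1(t_1),\dots,A_n(t_n)\big)-\Gamma_\mu\big(A_1(t_1),\dots,A_n(t_n)\big)\big|\le\epsilon ,
\end{equation}
where $\Gamma_\mu$ is computed in the infinite system.

(b) Suppose instead that Eq.~\eqref{cluster} holds. For filtered local operators $X_1,\dots,X_n$, and $\Gamma_\mu$ computed in $\phi_L$,
\begin{equation}\label{rate}
\big\langle|I_\mu-\Gamma_\mu|^2\big\rangle=O(1/V),\qquad \langle I_\mu\rangle=\Gamma_\mu+O(1/V).
\end{equation}
\end{theorem}

The sums $I_\mu$ are bounded uniformly in the times (Lemma~\ref{return}), so (a) can be integrated against any $\hat\Phi\in L^1$. The ETH functions thus exist as distributions and are the Fourier transforms of the thermal free cumulants. In any energy window of width $o(V)$ and Gibbs weight $e^{-o(V)}$, the exceptional eigenstates form an exponentially small fraction.

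With $H=0$ the theorem applies to every basis of momentum eigenstates. It therefore covers all translation-invariant Floquet circuits, for which $A(t)$ is local.

The rate in Eq.~\eqref{rate} is optimal. Take $\beta=0$, a basis that also diagonalizes the total magnetization, and $X=(\sigma^z)_f$ with $f(0)=1$. Then $\kappa_1(X)=0$, while $\langle X_{ii}X_{ii}\rangle=1/V$. Uniqueness cannot simply be dropped from (a): in the ordered phase of the classical Ising model, with such a basis, $\sigma^z_{ii}$ does not concentrate.

\subsection{Local rotational invariance}

Divide the basis into windows of energy width at most $\Delta_L$, and let $U_{\rm loc}$ be independently Haar distributed on each. The windows may contain any number of states. Put $A^U(t)=e^{iHt}U_{\rm loc}^\dagger AU_{\rm loc}e^{-iHt}$.

\begin{theorem}\label{thm3}
Suppose that equilibrium is unique at $\beta$ and that $\Delta_L\to0$. For all local $A_e$, all fixed times $t_e$ and every $\mu$,
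\begin{equation}
\E_U\Big\langle\big|I_\mu\big(A_1^U(t_1),\dots,A_n^U(t_n)\big)-I_\mu\big(A_1(t_1),\dots,A_n(t_n)\big)\big|^2\Big\rangle\longrightarrow0 .
\end{equation}
\end{theorem}

At leading order and fixed resolution, this proves the two assumptions that link ensemble averages to empirical averages in Ref.~\cite{VFP}: the diagrams of $A^U$ are self-averaging, and they equal those of $A$.

\section{Subleading Corrections}\label{sec_sub}

Let $U_F|i\rangle=e^{-i\nu_i}|i\rangle$ be a Floquet operator, with $D\to\infty$, $X(t)=U_F^{-t}XU_F^t$ and $\phi_L=\Tr/D$. Let $\cA$ be a $*$-algebra that contains the convergent scalar sequences, is invariant under $X\mapsto X(\pm1)$, and on which $\phi=\lim\phi_L$ exists. The example to keep in mind is the local algebra of a circuit without symmetries. We write $\kappa^L$ and $\kappa$ for the cumulants of $\phi_L$ and $\phi$, and center operators with $\phi_L$.

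The ETH functions are
\begin{equation}\label{defF}
F_m(X_1,\dots,X_m;\vec\omega)=\sum_{\vec t\in\mathbb Z^m/\mathbb Z(1,\dots,1)}\kappa_m\big(X_1(t_1),\dots,X_m(t_m)\big)e^{-i\vec\omega\cdot\vec t},\qquad \sum_e\omega_e=0 .
\end{equation}
For $m=2$ we write $F_{XY}(\omega)=\sum_t\kappa_2(X(t),Y)e^{-i\omega t}$. We make two standing assumptions on all operators of $\cA$.
\begin{itemize}
\item[(S)] The series \eqref{defF} converge absolutely.
\item[(B)] $\max_{i,j}|\mathring X_{ij}|\le D^{-1/2+o(1)}$, and $\Tr(XU_F^t)=o(D^{1/2})$ for each $t\ne0$.
\end{itemize}
Assumption (S) lets us evaluate the ETH functions at coinciding energies, as Eq.~\eqref{glue} requires. The second part of (B) says that neither the density of states nor the diagonal elements have a smooth trend in $\nu$.

Let $F_m^{T}$ be the sum \eqref{defF} with $\kappa^L$ in place of $\kappa$, restricted to $\max|t_e-t_f|\le T$. This is the ETH function of the finite system at resolution $1/T$. A permutation $\alpha$ of the edges is \emph{compatible} with $\bi$, written $\alpha\sim\bi$, if each edge $e$ ends at the index where $\alpha(e)$ starts. Its cycles are then closed loops of matrix elements, and we set
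\begin{equation}
K_\alpha(\bi)=\prod_{c\ \text{cycle of}\ \alpha}D^{1-|c|}\,F^T_{|c|}\big((X_e)_{e\in c};(\omega_e)_{e\in c}\big),\qquad\omega_e=\nu_{i_{e-1}}-\nu_{i_e}.
\end{equation}

\begin{theorem}\label{thm4}
Under (S) and (B), the following are equivalent.

(i) All centered $X,Y,X',Y'\in\cA$ satisfy
\begin{subequations}\label{two}
\begin{gather}
\sum_iX_{ii}Y_{ii}\to F_{XY}(0),\label{twoa}\\
\sum_{i,j}X_{ij}Y_{ji}X'_{ij}Y'_{ji}\to\int_0^{2\pi}\frac{d\omega}{2\pi}\,\big[F_{XY}F_{X'Y'}+F_{XY'}F_{X'Y}\big](\omega),\label{twob}\\
\big\|\big(X_{ij}Y_{ji}-D^{-1}F_{XY}(\nu_i-\nu_j)\big)_{i,j}\big\|\to0,\qquad\big\|\big(X_{ij}Y_{ij}\big)_{i,j}\big\|\to0,\label{twoc}
\end{gather}
\end{subequations}
where the norms are operator norms of $D\times D$ matrices.

(ii) For every $n$, every partition $\mu$ and all $X_1,\dots,X_n\in\cA$,
\begin{equation}\label{refined}
\lim_{T\to\infty}\ \limsup_{L\to\infty}\ \Big|\sum_{\ker\bi=\mu}\Big(X_{\bi}-\sum_{\alpha\sim\bi}K_\alpha(\bi)\Big)\Big|=0 .
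\end{equation}
For non-crossing $\mu$, with $\pi=\mu^*$, the inner sum may be replaced by $K_\pi+\sum_\tau K_\tau$, where $\tau$ joins two leaves with a common index.
\end{theorem}

In Eq.~\eqref{refined}, $K_\pi$ contributes at order $D$ and each $K_\tau$ at order one. The statement is therefore Eq.~\eqref{glue}, with its exact coefficients, for a single deterministic operator. Frequencies are resolved by replacing $X_e$ with $X_e(t_e)$.

Equation~\eqref{twoa} is the Feingold--Peres relation, and Eq.~\eqref{twob} is the fourth moment of a complex Gaussian. Equation~\eqref{twoc} says that the variance of a matrix element depends on no label other than the quasienergies, and that there is no time-reversal symmetry. No assumption is made on the correlations around a loop with three or more distinct indices.

\paragraph*{The late-time plateau.}
Assume (i), and suppose that $\nu_i+\nu_k=\nu_j+\nu_l$ modulo $2\pi$ has only trivial solutions. For traceless Hermitian $A$, the time average of $\phi_L(A(t)AA(t)A)$ is
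\[
D^{-1}\Big(2\sum_{i,k}A_{ii}|A_{ik}|^2A_{kk}-\sum_iA_{ii}^4\Big),
\]
and that of $\phi_L(A(t)A)^2$ is $O(D^{-2})$. The first sum tends to zero by case (d) of App.~\ref{appC}, and the second by (B). The plateau of the fourth free cumulant is thus $o(1/D)$. The term of order $1/D$ given for it in Ref.~\cite{VFP} would require resonances $2\nu_i=\nu_j+\nu_l$.

\section{Conclusions and Perspectives}\label{sec_end}

The free-probability structure of energy eigenbases needs neither randomness nor chaos. At fixed frequency resolution it holds in every finite-range translation-invariant spin chain. Convergence of these diagrams to free cumulants therefore cannot by itself separate chaotic from integrable chains. The distinction must be sought in the size of the corrections, the regularity of the ETH functions, or the exceptional eigenstates. Under (S) and (B), Theorem~\ref{thm4} reduces the first corrections of all diagrams to Eqs.~\eqref{two} for composite operators.

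We have not proved smoothness of the ETH functions, nor (B) and Eqs.~\eqref{two}, for a local model. The analogues of Theorem~\ref{thm4} for the orthogonal class and for a conserved energy also remain to be established.

\appendix

\section{Leading-order derivations}\label{appA}

\subsection{The dual partition}

Call a set of vertices $\mu$-saturated if it is a union of blocks of $\mu$. Saturated sets are closed under Boolean operations. Hence the relation defining $\mu^*$ is transitive. Also $\mu^*$ is non-crossing: if $e<f<g<h$, with $e,g$ related and $f,h$ related, then $\{f,\dots,g-1\}$ is saturated.

Let $\sigma$ be non-crossing. Each of its blocks is a Boolean combination of $\sigma$-saturated intervals of $\{1,\dots,n-1\}$. Therefore $\sigma\ge\mu$ if and only if $\sigma^*\le\mu^*$. Since the Kreweras complement is a bijection, the moment--cumulant formula gives
\[
\sum_{\sigma\ge\mu}\Gamma_\sigma=\sum_{\pi\in NC(n),\ \pi\le\mu^*}\kappa_\pi=\phi_{\mu^*}.
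\]
By M\"obius inversion, $I_\mu-\Gamma_\mu$ is a fixed integer combination of the differences $S_\sigma-\phi_{\sigma^*}$. It suffices to estimate the latter.

\subsection{A return-probability bound}

We may \emph{mark} some blocks that do not contain the root. Then $S_\mu(i,\mathbf s)$ denotes the part of $S_\mu(i)$ in which the marked blocks carry the prescribed indices $\mathbf s$. Marks are needed only for the second estimate in Eq.~\eqref{rate}. Part (a) below is a rooted case of the bound of Mingo and Speicher \cite{MS}.

\begin{lemma}\label{return}
Let $\|X_e\|\le1$ for all $e$.

(a) $|S_\mu(i)|\le1$.

(b) Suppose that each unmarked block not containing the root has at least two vertices. Then there are $0\le a<b\le n$, depending only on $\mu$, with
\begin{equation}
\sum_{\mathbf s}|S_\mu(i,\mathbf s)|^2\le\big[P_{X_1}\cdots P_{X_a}(\eta_{X_{a+1}}+\eta_{X_b})\big](i).
\end{equation}
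\end{lemma}

\begin{proof}
Let $\Xi$ be a diagonal matrix of independent uniform signs, so that $\E\,\Xi_{jj}\Xi_{kk}=\delta_{jk}$. Equality of the indices at two positions is imposed by inserting the same copy of $\Xi$ at both, with independent copies for different equalities. Thus $S_\mu(i)$ is the average of a diagonal element of a product of contractions, which proves (a).

For (b), follow the circle from position $0$ to position $n$. Let $b$ be the first position whose block has already been visited, say at position $a$. The indices $\mathbf x=(i_1,\dots,i_{b-1})$ belong to distinct blocks, none containing the root. Split $\mathbf x$ into its marked part $\mathbf x'$ and unmarked part $\mathbf x''$, and write $\mathbf s=(\mathbf x',\mathbf y)$. Then
\[
S_\mu(i,\mathbf s)=\sum_{\mathbf x''}u(\mathbf x)\,w(\mathbf x,\mathbf y),\qquad u(\mathbf x)=(X_1)_{i\,i_1}\cdots(X_b)_{i_{b-1}i_a},
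\]
where $w$ is the product over the remaining edges, summed over the remaining blocks.

We claim that $\sum_{\mathbf x'',\mathbf y}|w|^2\le1$ for each $\mathbf x'$. If $b=n$, then $w=1$ and $\mathbf x'',\mathbf y$ are empty. Otherwise,
\[
w=\E\,\langle i_a|\Theta_bX_{b+1}\Theta_{b+1}\cdots\Theta_{n-1}X_n|i\rangle
\]
with the following diagonal contractions $\Theta_v$. Equalities among the positions $b,\dots,n-1$ are imposed by random signs. If a block meets these positions and its index $k$ is prescribed by $i$, $\mathbf x$ or $\mathbf y$, we also insert $|k\rangle\langle k|$ at the first such position.

By hypothesis every block of $\mathbf x''$ meets these positions, and so does every block of $\mathbf y$. Each of these variables therefore occurs in exactly one projector. We have $|w|^2\le\E\|\Theta_bX_{b+1}\cdots X_n|i\rangle\|^2$. Summing over the projectors from left to right, using $\sum_k|\langle k|\psi\rangle|^2=\|\psi\|^2$, proves the claim.

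Cauchy--Schwarz in $\mathbf x''$ now gives
\[
\sum_{\mathbf s}|S_\mu(i,\mathbf s)|^2\le\sum_{\mathbf x}|u(\mathbf x)|^2=[P_{X_1}\cdots P_{X_a}q](i),\qquad q(j)=(P_{X_{a+1}}\cdots P_{X_b})_{jj}.
\]
If $b=a+1$, then $q(j)=|(X_b)_{jj}|^2$. Otherwise we use that each $P_{X_e}$ has row and column sums at most one, and so is a contraction on $\ell^2$. This gives
\[
q(j)\le\Big(\sum_k|(X_{a+1})_{jk}|^4\Big)^{1/2}\Big(\sum_k|(X_b)_{kj}|^4\Big)^{1/2}.
\]
In both cases $q\le\eta_{X_{a+1}}+\eta_{X_b}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

For $n\ge2$, two operations remove an edge and leave both $S_\mu$ and $\phi_{\mu^*}$ unchanged.
\begin{itemize}
\item \emph{Merging.} If a vertex $v\ne0$ is a singleton, delete it and replace its two edges by one edge carrying $X_vX_{v+1}$. For $S_\mu$ this is matrix multiplication. In $\mu^*$ the edges $v$ and $v+1$ lie in one block, and all other relations are preserved.
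\item \emph{Contraction.} If $X_e=\one$, delete the edge, identify its endpoints and unite their blocks. This clearly preserves $S_\mu$. The interval between two other edges contains both endpoints of $e$ or neither, so its saturation is unaffected.
\end{itemize}

We prove $|S_\mu-\phi_{\mu^*}|^2\in\cN$ by induction on $n$. For $n=1$ this quantity is $|\mathring X_{ii}|^2$. If some vertex other than the root is a singleton, we merge. Otherwise we substitute $X_e=\mathring X_e+\phi(X_e)\one$ on every edge and expand. Terms containing an identity are contracted and handled by induction.

In the remaining term all operators are centered, and $|S_\mu|^2\in\cN$ by Lemma~\ref{return}(b) without marks. Moreover $\phi_{\mu^*}=0$. Indeed, the non-crossing partition $\mu^*$ has a block that is an interval. If it contained two edges $v,v+1$, the vertex $v\ne0$ would be a singleton. So this block is a single edge, which contributes $\phi(\mathring X_e)=0$.

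For the converse, $n=1$ controls $|\mathring X_{ii}|^2$, and $\sum_{j\ne i}|\mathring X_{ij}|^4$ is the crossing diagram of $\mathring X,\mathring X^\dagger,\mathring X,\mathring X^\dagger$. \qed

\section{Derivations for translation-invariant systems}\label{appB}

\subsection{Proof of Theorem \ref{thm2}(a)}

We use two standard facts \cite[Secs.~5.3 and 6.2]{BR}. First, for local Hermitian $X$ the pressure
\[
\mathcal P(\lambda)=\lim_{L\to\infty}V^{-1}\log\Tr\exp\Big(-\beta H+\lambda\sum_xX^{[x]}\Big)
\]
exists and is convex, and its one-sided derivatives at zero are expectations of $X$ in translation-invariant KMS states. Uniqueness thus gives $\mathcal P'(0)=\phi(X)$. Second, a unique KMS state is translation invariant and is a factor state, so $\phi(XY^{[x]})\to\phi(X)\phi(Y)$ as $|x|\to\infty$.

Let $\cN_{\exp}$ consist of the bounded $g\ge0$ such that, for each $\epsilon>0$, the set $\{g>\epsilon\}$ has Gibbs weight at most $e^{-cV}$ for some $c>0$ and all large $L$. This is a negligible class for banded operators. Indeed $g\le\epsilon+C1_{\{g>\epsilon\}}$, and Eq.~\eqref{band} with Markov's inequality controls $P_X1_{\{g>\epsilon\}}$. The class is also closed under approximation in the seminorm $\limsup_L\max_i|\cdot|$.

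\emph{Diagonal elements.} This step is the large-deviation weak ETH \cite{mori}. In a momentum eigenstate, $VX_{ii}=\langle i|\sum_xX^{[x]}|i\rangle$. The inequality $\sum_ie^{M_{ii}}\le\Tr e^M$ shows that, for $\lambda>0$, the set $\{X_{ii}>\phi(X)+\epsilon\}$ has weight at most
\[
\exp\big(V[\mathcal P(\lambda)-\mathcal P(0)-\lambda\phi(X)-\lambda\epsilon+o(1)]\big).
\]
The exponent is negative for small $\lambda$. Applying this to $\pm X$ and to Hermitian parts gives $|\mathring X_{ii}|^2\in\cN_{\exp}$ for every local $X$.

\emph{Off-diagonal elements.} We adapt to space translations an argument that Zelditch used for time evolution \cite{zelditch}. If $k_i$ is the momentum of $|i\rangle$, then $(X^{[x]}X^{[y]\dagger})_{ii}=\sum_j|X_{ij}|^2e^{i(k_i-k_j)\cdot(x-y)}$. For any finite set $Q$ of translations,
\begin{equation}\label{wiener}
\frac1{|Q|^2}\sum_{x,y\in Q}\big|(X^{[x]}X^{[y]\dagger})_{ii}\big|^2=\sum_{j,l}|X_{ij}|^2|X_{il}|^2\Big|\frac1{|Q|}\sum_{x\in Q}e^{i(k_l-k_j)\cdot x}\Big|^2\ge\sum_j|X_{ij}|^4 .
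\end{equation}
Let $X$ be local and centered. Choose a cube $Q$, independent of $L$, over which $|\phi(X^{[x]}X^{[y]\dagger})|^2$ has mean below $\epsilon$. The left-hand side involves finitely many local operators. By the previous step it is at most $2\epsilon$ plus a member of $\cN_{\exp}$. Since $\epsilon$ is arbitrary and the same holds for $X^\dagger$, we get $\eta_X\in\cN_{\exp}$.

\emph{Approximation.} Call a sequence quasi-local if it is a limit of fixed local operators in the seminorm $\limsup_L\|\cdot\|$. Such a sequence defines an observable of the infinite system, on which $\phi$ is evaluated. By the Lieb--Robinson bound \cite{LR}, $A(t)$ is quasi-local and defines the infinite-volume evolution of $A$. Hence $A_f=\int\hat f(t)A(t)\,dt$ is quasi-local too.

On bounded sets, $\eta_X(i)$ is uniformly Lipschitz in $X$. So $\eta_{\mathring X}\in\cN_{\exp}$ for all quasi-local $X$, and Theorem~\ref{thm1} applies to the algebra of banded quasi-local sequences.

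This algebra is dense among quasi-local sequences. Indeed, for local $B$ and $f_s(\omega)=f(s\omega)$ with $f(0)=1$,
\[
\|B_{f_s}-B\|\le s\,\|[H,B]\|\int|t\hat f(t)|\,dt .
\]
By Lemma~\ref{return}(a), $I_\mu(i)$ is a uniformly bounded multilinear form, and so is $\Gamma_\mu$. The conclusion therefore extends to $X_e=A_e(t_e)$. These operators are Lipschitz in $t_e$ uniformly in $L$, so a finite net of times completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}(b)}

Let $\cA$ be generated by the filtered local operators and the bounded scalar sequences. It is a $*$-algebra of banded operators. Since $\hat f$ is a Schwartz function, the Lieb--Robinson bound approximates each $X\in\cA$ by an operator supported within distance $r$ of the origin, with error $O(r^{-k})$ for every $k$. With Eq.~\eqref{cluster}, two bounded-length products of translates, based at sets of points a distance $r$ apart, have covariance $O((1+r)^{-k})$.

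For any $Y$, replacing it by its spatial average and using $|M_{ii}|^2\le(MM^\dagger)_{ii}$ gives
\[
\big\langle|\mathring Y_{ii}|^2\big\rangle\le V^{-1}\sum_y\phi_L\big(\mathring Y\mathring Y^{[y]\dagger}\big).
\]
Let $X\in\cA$ be centered. The right-hand side is $O(1/V)$ for $Y=X$. It is also $O(1/V)$ for $Y=XX^{[x]\dagger}$, uniformly in $x$, because the relevant distance is $\min(|y|,|y+x|,|y-x|)$. Equation~\eqref{wiener}, with $Q$ the whole torus, now yields
\[
\Big\langle\sum_j|X_{ij}|^4\Big\rangle\le V^{-1}\sum_x|\phi_L(XX^{[x]\dagger})|^2+O(1/V)=O(1/V).
\]
Thus $\langle\eta_X\rangle=O(1/V)$, and Theorem~\ref{thm1} gives the first estimate.

For the second, we repeat the induction of App.~\ref{appA} for $\langle S_\mu\rangle-\phi_{\mu^*}$, which vanishes when $n=1$. Now a singleton root can be merged as well. With $\rho$ the Gibbs density matrix and $X'=\rho^{-1}X_n\rho X_1$,
\[
\sum_ip_i(X_n)_{ji}(X_1)_{ik}=p_jX'_{jk},\qquad \phi_L(X_1YX_n)=\phi_L(X'Y).
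\]
So both terms reduce to the shorter diagram rooted at the old vertex $n-1$. Here $X'\in\cA$, since conjugation by $\rho$ multiplies each filter by $e^{\beta\omega}$.

It remains to treat centered diagrams with no singleton at all. Cut the circle at the root and at another vertex of its block. This gives two closed diagrams with the same root index. Mark the other blocks that occur in both, so that $S_\mu(i)=\sum_{\mathbf s}S'(i,\mathbf s)S''(i,\mathbf s)$. Lemma~\ref{return}(b) applies to both factors. The inequality $2|S'S''|\le|S'|^2+|S''|^2$ and Eq.~\eqref{band} give $\langle|S_\mu|\rangle=O(1/V)$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Since $\|[H,U_{\rm loc}]\|\le\Delta_L$, we have $\|A^U(t)-U_{\rm loc}^\dagger A(t)U_{\rm loc}\|\le2|t|\Delta_L\|A\|$. By Theorem~\ref{thm2}(a), it suffices to prove $I_\mu\to\Gamma_\mu$ in mean square in the basis $U_{\rm loc}|i\rangle$.

Banded operators remain banded in that basis. The proof of Theorem~\ref{thm1} is pointwise in $U_{\rm loc}$, so it applies to the class defined by $\E_U\langle g\rangle\to0$. By the density argument above, we need only check that $\eta_{X^U}$ is in this class for centered quasi-local $X$ with $\|X\|\le1$.

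Let $i$ lie in a window $I$ with $m$ states, and let $\bar\eta$ be the mean of $\eta_X$ over $I$. The vector $u=U_{\rm loc}|i\rangle$ is uniform on the unit sphere of that window. For $M$ acting on the window,
\begin{equation}\label{sphere}
\E|\langle u|M|u\rangle|^2=\frac{|\Tr M|^2+\Tr MM^\dagger}{m(m+1)} .
\end{equation}
With Cauchy--Schwarz, this gives $\E|X^U_{ii}|^2\le\bar\eta+\bar\eta^{1/2}$.

Next take a window $J$, with projector $\Pi_J$ and $m_J$ states. Given $u$, each $U_{\rm loc}|j\rangle$ with $j\in J\setminus\{i\}$ is uniform on the unit sphere of a space of dimension $|J\setminus\{i\}|$. Applying Eq.~\eqref{sphere} first to these vectors and then to $u$,
\[
\E\sum_{j\in J\setminus\{i\}}|X^U_{ij}|^4\le\frac2{m_J}\E\|\Pi_JX^\dagger u\|^4\le\frac4{m_Jm^2}\Big(\sum_{a\in I,\,b\in J}|X_{ab}|^2\Big)^2\le\frac4m\sum_{a\in I,\,b\in J}|X_{ab}|^4 .
\]
Sum over $J$ and repeat for $X^\dagger$. The result is $\E\,\eta_{X^U}(i)\le C(\bar\eta+\bar\eta^{1/2})$. Finally $\langle\bar\eta\rangle\le e^{\beta\Delta_L}\langle\eta_X\rangle\to0$. \qed

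\section{Subleading-order derivations}\label{appC}

By M\"obius inversion, statement (ii) is unchanged if $\ker\bi=\mu$ is replaced by $\ker\bi\ge\mu$. We work with this form and put $Z_\mu=\sum_iS_\mu(i)$.

\subsection{Summing the refined formula}

For a permutation $\alpha$, let $\mu_\alpha$ be the finest partition above $\mu$ that joins the end of each edge $e$ to the start of $\alpha(e)$. Writing $\#$ for the number of cycles or blocks, set
\[
g(\alpha)=n+1-\#\alpha-\#\mu_\alpha .
\]
Form a bipartite multigraph by linking, for each $e$, the cycle containing $e$ to the block of $\mu_\alpha$ where $e$ ends. It is connected and has $g(\alpha)$ independent cycles. Hence $g\ge0$, with equality for a tree.

Let $J(\alpha)$ be the integral of $\prod_cF_{|c|}$, with one uniform angle $\nu$ for each block of $\mu_\alpha$. Define
\[
G^0_\mu=\sum_{g(\alpha)=0}\ \prod_c\kappa^L_{|c|}\big((X_e)_{e\in c}\big),\qquad G^1_\mu=\sum_{g(\alpha)=1}J(\alpha).
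\]

The contribution of $\alpha$ to $\sum_{\ker\bi\ge\mu}\sum_{\alpha\sim\bi}K_\alpha$ is $D^{1-g(\alpha)}$ times the mean of $\prod_cF^T_{|c|}$, with one free index for each block of $\mu_\alpha$. For fixed $T$ this is a trigonometric polynomial of bounded degree and coefficients, invariant under a common shift of the angles. Each non-constant monomial thus involves at least two angles. By (B) with $X=\one$, its mean is $o(1/D)$.

If $g=0$, integrating from the ends of the tree inwards shows that the constant term is $\prod_c\kappa^L_{|c|}$, for every $T$. If $g=1$, the constant term tends to $J(\alpha)$ as $L\to\infty$ and then $T\to\infty$, by (S). Terms with $g\ge2$ tend to zero. Therefore (ii) is equivalent to
\begin{equation}\label{goal}
Z_\mu-D\,G^0_\mu-G^1_\mu\longrightarrow0\qquad\text{for all diagrams.}
\end{equation}

\subsection{Reduction rules}

\begin{lemma}\label{rules}
For $n\ge2$, the quantities $Z_\mu$, $G^0_\mu$ and $G^1_\mu$ are unchanged by contraction, and by merging at any singleton vertex.
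\end{lemma}

\begin{proof}
For $Z_\mu$ this is clear. All three quantities are invariant under rotation of the circle, since the state is a trace. The root therefore plays no special role.

Cumulants of order at least two vanish when one argument is $\one$. So if $X_e=\one$, only permutations fixing $e$ contribute. These are the permutations of the contracted diagram, with the same $g$ and the same weight.

For merging, let the singleton $v$ lie between the edges $e$ and $f$, and call the merged edge $h$. Regard a permutation as a set of links from ends of edges to starts of edges. Every $\alpha$ arises from a unique permutation $\alpha'$ of the merged diagram, either by adding the link $e\to f$, or by replacing one link $a\to b$ with the two links $a\to f$ and $e\to b$. Let $(h,y_1,\dots,y_k)$ be the cycle of $\alpha'$ through $h$. There are three cases.
\begin{enumerate}
\item The link $e\to f$ is added. The cycle becomes $(e,f,y_1,\dots,y_k)$ and $v$ forms a new block, so $g$ is unchanged.
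\item One of the $k+1$ links of this cycle is replaced. The cycle splits into $(f,y_1,\dots,y_r)$ and $(e,y_{r+1},\dots,y_k)$, with $0\le r\le k$. The vertex $v$ joins an existing block, so $g$ is unchanged.
\item A link of another cycle is replaced. Two cycles fuse and $v$ joins an existing block. Then $g$ increases by two, and $\alpha$ contributes to neither $G^0$ nor $G^1$.
\end{enumerate}
The first two cases are exactly the terms of the formula for cumulants with a product as argument \cite[Lecture 11]{NS}:
\begin{equation}\label{product}
\kappa_{k+1}(X_eX_f,Y_1,\dots,Y_k)=\kappa_{k+2}(X_e,X_f,Y_1,\dots,Y_k)+\sum_{r=0}^k\kappa_{r+1}(X_f,Y_1,\dots,Y_r)\,\kappa_{k-r+1}(X_e,Y_{r+1},\dots,Y_k).
\end{equation}
Applied to $\kappa^L$ with $Y_a=X_{y_a}$, this proves the rule for $G^0$.

For $G^1$, take $Y_a=X_{y_a}(t_a)$, multiply by $e^{-i\sum_a\omega_{y_a}t_a}$ and sum over the times, as (S) permits. The left-hand side becomes $F_{k+1}$. The first term on the right becomes $F_{k+2}$ integrated over the angle at $v$, which is case 1. Each other term becomes the product of the two functions $F$ of case 2.
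\end{proof}

For $n=1$, Eq.~\eqref{goal} is an identity. By Lemma~\ref{rules} and the induction of App.~\ref{appA}, it holds for all diagrams if and only if it holds for \emph{reduced} ones: those with centered operators and no singleton vertex.

\subsection{Reduced diagrams}

View a reduced diagram as a connected directed multigraph whose nodes are the blocks of $\mu$. A contributing $\alpha$ has no fixed point. Hence $\#\alpha\le n/2$ and $\#\mu_\alpha\le\#\mu\le n/2$, which gives $G^0_\mu=0$. Moreover, $g=1$ requires that every block have size two, and that $\alpha$ pair each edge with an oppositely directed edge between the same nodes, or each loop with a loop at the same node.

For $Z_\mu$, assumption (B) gives $|Z_\mu|\le D^{\#\mu-n/2+o(1)}$. This tends to zero unless every node has degree four. Suppose next that two nodes are joined by exactly one edge, carrying $X$. With the other indices fixed, their sum has the form
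\[
\Big|\sum_{a,b}f_aX_{ab}f'_b\Big|\le D\,\|X\|\max|f|\,\max|f'| .
\]
This gains a factor $D^{-1/2}$ over the termwise bound, so again $Z_\mu\to0$. In both situations $G^1_\mu=0$.

In a graph of degree four, a triple edge forces a single edge. Only four types of graph therefore remain:
\begin{itemize}
\item[(a)] one node with two loops;
\item[(b)] two nodes joined by four edges;
\item[(c)] a cycle of $m\ge3$ double edges;
\item[(d)] a path of double edges with a loop at each end.
\end{itemize}
For (a) and (b), the statement $Z_\mu\to G^1_\mu$ is precisely Eq.~\eqref{twoa} and Eq.~\eqref{twob}, respectively.

For the other two types, define
\[
M_{ij}=X_{ij}Y_{ji},\qquad N_{ij}=X_{ij}Y_{ij},\qquad c_t=\phi(X(t)Y),\qquad (v_t)_j=D^{-1/2}e^{-it\nu_j},\qquad \bar M=\sum_tc_tv_tv_t^\dagger .
\]
Then $\bar M_{ij}=D^{-1}F_{XY}(\nu_i-\nu_j)$, and Eq.~\eqref{twoc} reads $\|M-\bar M\|\to0$ and $\|N\|\to0$. An oppositely directed double edge gives a matrix of type $M$. A parallel one gives $N$ or its transpose.

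\subsection{Proof of Theorem \ref{thm4}}

\emph{(i) implies (ii).} By Eq.~\eqref{twob} and (S), the matrices $M$, $N$ and $\bar M$ have bounded Hilbert--Schmidt norms.

In case (c), $Z_\mu$ is the trace of a product of at least three such matrices. Changing one factor by $o(1)$ in operator norm changes the trace by $o(1)$. If some double edge is parallel, then $Z_\mu\to0=G^1_\mu$. Otherwise we replace each $M$ by $\bar M$. By (B) and Weyl's criterion the $\nu_i$ equidistribute. The trace thus converges to the integral of $\prod_aF_{X_aY_a}(\nu_a-\nu_{a+1})$, which is $G^1_\mu$.

In case (d) the loops cannot be paired, so $G^1_\mu=0$. Here $Z_\mu=x^{\mathsf T}M_1\cdots M_ky$, where $x$ and $y$ are the diagonals of the two loop operators. They have bounded $\ell^2$ norm by Eq.~\eqref{twoa}. By (B) and centering, $v_t^\dagger y\to0$ for every $t$. Dominated convergence gives $\|\bar M_ky\|\le\sum_t|c_t|\,|v_t^\dagger y|\to0$. With Eq.~\eqref{twoc}, this shows $Z_\mu\to0$ and proves Eq.~\eqref{goal}.

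\emph{(ii) implies (i).} Cases (a) and (b) give Eqs.~\eqref{twoa} and \eqref{twob}. The adjoints $M^\dagger$ and $N^\dagger$ are the matrices of the same types built from $X^\dagger,Y^\dagger$. Case (c) with $m=4$ therefore gives
\[
\Tr(NN^\dagger)^2\to0,\qquad\Tr(MM^\dagger)^2\to\sum_t|c_t|^4 .
\]
Both graphs are connected and balanced, so they do arise from cyclic products. The first limit implies $\|N\|\to0$.

For the second, note that $(Mv_t)_i=(X(t)Y)_{ii}(v_t)_i$. By (B), $Mv_t-c_tv_t\to0$, and likewise $M^\dagger v_t-\bar c_tv_t\to0$. The $v_t$ are asymptotically orthonormal. Let $\Pi$ project onto the orthogonal complement of $\{v_t:|t|\le T\}$. Up to an error of bounded rank and vanishing norm,
\[
M=\sum_{|t|\le T}c_tv_tv_t^\dagger+\Pi M\Pi .
\]
Comparing the sums of fourth powers of singular values gives $\limsup_L\|\Pi M\Pi\|^4\le\sum_{|t|>T}|c_t|^4$. Hence $\limsup_L\|M-\bar M\|\le2\sum_{|t|>T}|c_t|$. Letting $T\to\infty$ proves Eq.~\eqref{twoc}.

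\emph{Cacti.} Let $\mu$ be non-crossing and $\pi=\mu^*$, so that $\#\mu+\#\pi=n+1$. For fixed $T$, $\sum_{\ker\bi=\mu}K_\alpha=O(D^{1+\#\alpha-\#\pi})$. Only $\#\alpha\ge\#\pi-1$ survives the limit. In a cactus, every closed trail is a union of leaves. So either $\alpha=\pi$, or $\alpha$ joins two leaves with a common index into one trail. The latter are the partitions $\tau$ of Ref.~\cite{VFP}. \qed

\end{document}
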